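\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defe}{\mathrel{\mathop:}=}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\DRegret}{\text{D-}\mathrm{Regret}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\PN}{P^{\ast}_{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}

\title{Limits of Tracking Submodular Minimisers\\ Using Playable Two-Point Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

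\begin{document}
\maketitle

\begin{abstract}
We study online submodular minimisation on $n$ elements when two subsets can be evaluated per round. \citet{farzin} obtained dynamic regret bounds for this problem by replacing two evaluations of the Lov\'asz extension with two playable subsets. We show that this replacement has a superpolynomial price for guarantees that do not depend on the scale of the costs. Suppose that both costs are observed exactly, that there is no drift between the two plays, and that all rounds have the same unique minimiser. Every algorithm can still be kept at Hamming distance $n/3$ from that minimiser for $2^{\Omega(n^{1/3})}$ rounds. If only the order of the two costs is observed, the regret is linear at every polynomial horizon $N$, and is $\Omega(N/\log N)$ up to $N=2^{\Omega(n^{1/3})}$. In contrast, one comparison of the Lov\'asz extension per round suffices to follow a unique minimiser of path length $\PN$ with $\poly(n)(1+\PN)\log N$ errors. The lower bounds rest on a random submodular function with a fixed, sharp minimiser about which a single comparison reveals almost nothing.
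\end{abstract}

\section{Introduction}

Submodular function minimisation (SFM) is tractable because the Lov\'asz extension is convex \citep{lovasz}. An exact minimiser can be found with a number of evaluations that is polynomial in the size $n$ of the ground set and independent of the magnitudes of the costs \citep{schrijver,iff}. This paper asks whether such scale-free guarantees survive when each cost function can be evaluated only twice.

In round $k=0,\dots,N$, a decision maker faces an unknown submodular function $f_k$ with values in $[-M,M]$. \citet{farzin} propose a zeroth-order (ZO) method for following its minimiser. The usual two-point ZO oracle would evaluate the Lov\'asz extension at two nearby points of the hypercube, which cannot be played. They round both points with one random threshold, play the two subsets, and update along the difference of the observed costs. For small drift between the plays, they prove a dynamic regret bound of order $M(1+\sqrt{\PN})N^{2/3}$, up to factors polynomial in $n$, where $\PN$ is the path length of the minimisers.

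The exponent $2/3$ is not the limit of what can be achieved. It appears already in \citet{hazan}, but bandit convex optimisation gives static regret of order $\sqrt N$ \citep{bubeck,fokkema}, and similar rates against switching comparators \citep{liu}. All these bounds, however, are in units of the largest cost $M$. They say little about rounds in which the relevant cost differences are much smaller. Three improvements would remove this dependence. One could bound the number of rounds in which the minimiser is missed. One could measure the regret of each round relative to the range of that round's costs. Or one could use only the sign of the observed difference. We show that none of the three is possible with polynomial dependence on $n$.

For convex functions, optimisation from comparisons is well developed \citep{jamieson,saha,lu}. For one fixed set function, \citet{cohen} study exact optimisation from comparisons, and they point out that comparing vertices does not allow one to compare fractional points. \citet{fox} minimise a fixed symmetric submodular function with $O(n^3)$ comparisons and prove an $\Omega(n\log n)$ lower bound. Superpolynomial lower bounds are known for SFM with constraints \citep{svitkina} and for SFM from passive samples \citep{balkanski}. We know of no earlier such bound for the unconstrained, adaptive problems considered here.

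Our construction hides the minimiser as a random half of the ground set, as in the symmetry arguments of \citet{fmv} and \citet{vondrak}. Those arguments make the cost of every typical set depend only on its size. This is impossible in unconstrained SFM, since a chain of typical sets already yields a subgradient. We instead confine the informative part of each cost function to one band of set sizes. In all later bands we add a very small submodular term that orders the sets in a misleading way. The band is redrawn in every round, with geometrically increasing probabilities. The true comparisons in each band are then cancelled \emph{exactly} by misleading comparisons from rounds that use an earlier band. Only the first band is left uncancelled, and it is exponentially rare.

Three further ingredients have precedents. Monotone orders can be realised by supermodular, and likewise submodular, functions \citep{chambers}. An order and its reverse cancel in pairwise votes \citep{mcgarvey}. Very wide random scales hide cardinal information; see \citet{gravin} for a systematic study.

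\paragraph{Contributions.} All our lower bounds apply to randomised algorithms with unlimited computation, and hold with $\PN=0$ and no drift between the two plays.
\begin{itemize}
\item We construct a random submodular function with a prescribed minimiser, for which the outcome of comparing two typical sets is almost independent of that minimiser (Lemmas~\ref{lem:valid} and~\ref{lem:hide}).
\item With one comparison of subsets per round, no regret bound of the form $M\poly(n)N^{1-\delta}$, $\delta>0$, is possible (Theorem~\ref{thm:regret}).
\item With two exact costs per round, which is the feedback of \citet{farzin}, the minimiser can remain hidden for $2^{\Omega(n^{1/3})}$ rounds. Methods that use the difference of the two costs also suffer nearly linear normalised regret (Theorem~\ref{thm:track}).
\item The obstruction is playability. One comparison of the Lov\'asz extension per round gives a polynomial error bound (Theorem~\ref{thm:upper}).
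\end{itemize}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\chi_S$ for the indicator vector of $S$, and $S\triangle T$ for the symmetric difference. We use $\sgn0=0$. The uniform distribution on $[a,b]$ is $U[a,b]$, and $\|\cdot\|$ is the Euclidean norm.

\section{Preliminaries}

This section fixes the feedback models and recalls the facts on submodularity that we use.

\subsection{Problem Formulation}

An \emph{instance} is a sequence of submodular functions $f_0,\dots,f_N:2^{[n]}\to[-M,M]$ with $f_k(\emptyset)=0$, fixed in advance. Throughout, each $f_k$ has a unique minimiser $S_k^\ast$. In round $k$ the algorithm commits to a decision $S_k$ and then evaluates two sets $A_k,B_k\subseteq[n]$ free of charge.

\begin{definition}[Feedback models]
Under \emph{value feedback} the algorithm observes $f_k(A_k)$ and $f_k(B_k)$, and may choose $B_k$ after seeing the first value. Under \emph{difference feedback} it observes $f_k(A_k)-f_k(B_k)$. Under \emph{comparison feedback} it observes $\sgn(f_k(A_k)-f_k(B_k))$.
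\end{definition}

The protocol of \citet{farzin}, with their drift parameter $V$ equal to zero, is value feedback with the extra restriction $A_k=S_k$. Their algorithm uses only difference feedback.

\begin{definition}[Performance measures]
The dynamic regret, the number of errors and the path length are
\[
\DRegret_N\defe\sum_{k=0}^N\big(f_k(S_k)-f_k(S_k^\ast)\big),\quad
\Err_N\defe\big|\{k:S_k\ne S_k^\ast\}\big|,\quad
\PN\defe\sum_{k=0}^{N-1}\|\chi_{S^\ast_{k+1}}-\chi_{S^\ast_k}\|.
\]
\end{definition}

The minimiser changes at most $\PN$ times, and $\DRegret_N\le2M\,\Err_N$. When $\PN=0$, dynamic and static regret coincide.

\subsection{Submodular Functions and the Lov\'asz Extension}

A function $f$ is submodular if and only if
\begin{equation}\label{eq:square}
f(S)+f(S\cup\{a,a'\})\le f(S\cup\{a\})+f(S\cup\{a'\})
\end{equation}
for all $S$ and all distinct $a,a'\notin S$. We use the following standard facts \citep{lovasz,fujishige}. A concave function of $|S\cap X|$ is submodular for every $X$. Submodularity is preserved by sums and by replacing the argument with its complement. The minimum of a constant and a nondecreasing submodular function is submodular. Finally, the Lov\'asz extension $f^L$ is convex on $[0,1]^n$, satisfies $f^L(\chi_S)=f(S)$, and is affine on the convex hull of the indicator vectors of any chain of sets.

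\section{Main Results}

We first describe the hard costs, then derive the lower bounds, and end with upper bounds. The proofs are collected in Appendix~\ref{app:proof}. In Sections~\ref{sec:hard}--\ref{sec:track} we use the following parameters and assume the stated inequality:
\begin{equation}\label{eq:param}
L\defe\lceil\ln(100(N+1))\rceil,\qquad n\ge2^{20}L^3,\qquad
\theta\defe\min\Big\{1,\ \frac1{32L}\ln\frac{n}{2^{19}L^3}\Big\}.
\end{equation}
The inequality allows horizons up to $N=2^{\Omega(n^{1/3})}$.

\subsection{The Hard Distribution}\label{sec:hard}

Let $m=\lfloor(n-1)/2\rfloor$ and $d=2m$. We work on $[d]$ and keep the remaining one or two elements, $Q\defe[n]\setminus[d]$, for later. Put $w=\lceil\sqrt{dL}\rceil$, $J=16L$ and $b_0=0$, and for $i\in[J]$ define
\[
w_i\defe\max\{w,\lceil\theta b_{i-1}/8\rceil\},\qquad
\beta_i\defe b_{i-1}+4w_i,\qquad b_i\defe b_{i-1}+8w_i.
\]
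Since $b_i\le(1+\theta)b_{i-1}+8w$, we have
$b_J\le8wJe^{\theta J}\le2^8\sqrt{dL^3}\,\sqrt{n/(2^{19}L^3)}$.
Using $n\le2d$ and $b_{i-1}\le8w_i/\theta$, we obtain
\begin{equation}\label{eq:fit}
8wJ\le b_J\le m,\qquad w_i/b_i\ge\theta/16.
\end{equation}

\paragraph{Balanced sets and bands.}
Fix a hidden set $Y\subseteq[d]$ with $|Y|=m$. For $S\subseteq[d]$ let
\[
e(S)\defe|S\cap Y|-|S\setminus Y|,\qquad
\kappa(S)\defe\min\{|S|,\ d-|S|+\tfrac12\}.
\]
Call $S$ \emph{balanced} if $|e(S)|\le w$. By \eqref{eq:fit}, a balanced set satisfies
\begin{equation}\label{eq:far}
|S\triangle Y|=m-e(S)\ge m-w\ge n/3.
\end{equation}
Call $S$ \emph{small} if $|S|\le m$ and \emph{large} otherwise. The term $\frac12$ ensures that $\kappa(S)$ determines $|S|$. For $i\in[J]$, \emph{band $i$} consists of the sets with $b_{i-1}\le\kappa(S)<b_i$. Band $J+1$ consists of those with $\kappa(S)\ge b_J$.

Let $\psi(x,z)\defe\min\{0,2x,x-z\}$, and let $\Lambda_i(v)\in[0,4w_i]$ be the distance from $v$ to the nearest multiple of $8w_i$. For $i\in[J]$ and a \emph{phase} $t\in[8w_i]$, define
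\begin{equation}\label{eq:phi}
\phi_{i,t}(S)\defe\max\big\{-8w_i,\ \psi(\kappa(S)-\beta_i,z)\big\},\qquad
z=\begin{cases}\Lambda_i(t+e(S)),&S\text{ small},\\0,&S\text{ large}.\end{cases}
\end{equation}
Let $G_i\defe\{2w_i+1,\dots,3w_i\}$. If $t\in G_i$ and $S$ is balanced, then $\Lambda_i(t+e(S))=t+e(S)$. These phases favour sets that are closer to $Y$.

\paragraph{Random choices.}
Draw a level $j\in\{0,\dots,J\}$, a direction $\sigma\in\{+,-\}$ and a sign $\xi\in\{-1,1\}$ independently, with
\begin{equation}\label{eq:law}
\Pr[j\le i]=(15/16)^{J-i},\qquad\Pr[\sigma=+]=7/15,\qquad\Pr[\xi=1]=1/2.
\end{equation}
If $j\ge1$, draw $t_j$ uniformly from $G_j$. For $j<i\le J$, draw $t_i$ uniformly from $[8w_i]\setminus G_i$ if $\sigma=+$, and uniformly from $[8w_i]$ if $\sigma=-$.

\paragraph{The cost function.}
The leading term is $F\defe0$ if $j=0$, and otherwise
\begin{equation}\label{eq:F}
F(S)\defe d\,\psi\big(|S|-\beta_j,\ t_j+e(S)\big)
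+d\,\psi\big(d-|S|+\tfrac12-\beta_j,\ e(S)-w\big)+\min\{\kappa(S),b_j\}.
\end{equation}
The misleading orders are given by the scores
\[
Z^+(S)\defe\kappa(S)+d\sum_{i=j+1}^J\phi_{i,t_i}(S),\qquad
Z^-(S)\defe\begin{cases}-Z^+(S),&S\text{ small},\\-|S|,&S\text{ large}.\end{cases}
\]
Finally, put
\begin{equation}\label{eq:g}
g(S)\defe F(S)-2^{-2d^2}4^{-Z^\sigma(S)}+\xi\,2^{-3d^2}\sum_{a\in S}2^{-a}.
\end{equation}
For $j\ge1$ let $h\defe(g-g(\emptyset))/(2db_j)$, and let $\cD_Y$ be the law of $h$ conditional on $j\ge1$. The level $j=0$ is used only in the analysis.

\begin{lemma}[Submodularity and sharp minimum]\label{lem:valid}
Every $h$ in the support of $\cD_Y$ is submodular and has $h(\emptyset)=0$. For all distinct $S,T\subseteq[d]$,
\[
2^{-4d^2}\le|h(S)-h(T)|\le1
\qquad\text{and}\qquad
h(S)-h(Y)\ge\frac{\theta}{64d}\,|S\triangle Y|.
\]
\end{lemma}

\begin{lemma}[Cancellation]\label{lem:hide}
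For all distinct $A,B\subseteq[d]$ there is $\pi(A,B)\in[0,1]$, not depending on $Y$, such that whenever $A$ and $B$ are balanced,
\[
\Big|\Pr_{h\sim\cD_Y}[h(A)>h(B)]-\pi(A,B)\Big|\le e^{-L}.
\]
\end{lemma}

Together with concentration, Lemma~\ref{lem:hide} prevents an algorithm from leaving the balanced sets.

\begin{proposition}\label{prop:stay}
Let $Y$ be a uniformly random $m$-subset of $[d]$, and let $h_0,\dots,h_N$ be independent draws from $\cD_Y$. For every algorithm on $[d]$ with comparison feedback from these functions, all its decisions are balanced with probability at least $0.93$.
\end{proposition}

\subsection{Regret Under Comparison Feedback}

\begin{theorem}[Regret lower bound]\label{thm:regret}
Assume \eqref{eq:param}. For every algorithm with comparison feedback there is an instance with $\PN=0$ on which
\[
\E[\DRegret_N]\ge\frac{\theta}{640}\,M(N+1).
\]
\end{theorem}

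If $N=n^C$ for a fixed $C\ge1$, then $\theta\to1/(32C)$ as $n\to\infty$, so the regret is linear. If $n=2^{20}L^3$, it is $\Omega(MN/\log N)$. Hence no bound $M\,2^{o(n^{1/3})}N^{1-\delta}$ holds for any $\delta>0$. This is so even though the optimal set wins every comparison in which it takes part.

\subsection{Tracking Under Exact Feedback}\label{sec:track}

A random offset and a random scale reduce two exact costs to their order. This gives lower bounds for the feedback used by \citet{farzin}.

\begin{theorem}[Tracking lower bounds]\label{thm:track}
Assume \eqref{eq:param}.

\noindent(i) For every algorithm with value feedback there is an instance with $\PN=0$ on which, with probability at least $0.9$,
\[
|S_k\triangle S_k^\ast|\ge n/3\qquad\text{for all }k=0,\dots,N.
\]

\noindent(ii) For every algorithm with difference feedback there is an instance with $\PN=0$ on which
\[
\E\Big[\sum_{k=0}^N\frac{f_k(S_k)-\min f_k}{\max f_k-\min f_k}\Big]\ge\frac{\theta}{640}\,(N+1).
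\]
\end{theorem}

The instances in Theorem~\ref{thm:track} use a very wide range of scales (Remark~\ref{rem:scale} in Appendix~\ref{app:rem}). They do not contradict the known bounds on the ordinary regret.

\subsection{Upper Bounds}

The last result holds for all $n$ and $N$. It shows that some restriction on the horizon is needed above, and that the difficulty disappears if points of the hypercube can be evaluated.

\begin{theorem}[Error bounds]\label{thm:upper}
The following bounds are attained without knowledge of $M$ or $\PN$.

\noindent(i) Under comparison feedback, $\Err_N\le2^n(1+\PN)$.

\noindent(ii) If in each round the algorithm instead chooses $x,x'\in[0,1]^n$ and observes $\sgn(f_k^L(x)-f_k^L(x'))$, then
\[
\E[\Err_N]=O\big(n^{17}(1+\PN)\log(n(N+2))\big).
\]
\end{theorem}

Like the lower bounds, item~(ii) concerns information only. Its algorithm is not computationally efficient, and we have not optimised the exponent.

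\section{Illustrative Example}

We work out the cancellation for one pair. Fix $i\in[J]$, and let $|A|=|B|=\beta_i$, $e(A)=2$ and $e(B)=0$, so that $A$ is closer to $Y$. Then
\[
\phi_{i,t}(A)-\phi_{i,t}(B)=\Lambda_i(t)-\Lambda_i(t+2).
\]
The sign of this difference is $-1$ on the $w_i$ phases of $G_i$, and it sums to zero over all $8w_i$ phases. If $j>i$, only the fair sign $\xi$ separates $g(A)$ from $g(B)$. Conditional on $j\le i$, there are three cases.

\begin{center}
\begin{tabular}{lccc}
\toprule
Case & Probability & Mean of $\sgn(g(A)-g(B))$ & $|g(A)-g(B)|$\\
\midrule
$j=i$ & $1/16$ & $-1$ & about $2d$\\
$j<i$, $\sigma=+$ & $7/16$ & $1/7$ & below $2^{1-d^2}$\\
$j<i$, $\sigma=-$ & $8/16$ & $0$ & below $2^{1-d^2}$\\
\bottomrule
\end{tabular}
\end{center}

The mean difference is negative, and this is the signal that an unbiased gradient estimator uses. The mean sign is exactly zero. Once each function is multiplied by an unknown scale, a single difference no longer tells the first case from the other two.

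\section{Conclusions and Future Work}

Two playable subsets can reproduce a two-point oracle for the Lov\'asz extension in expectation. We have shown that they cannot replace it for scale-free tracking. The extension permits polynomially many errors, whereas two subsets per round can force $2^{\Omega(n^{1/3})}$ errors even when the minimiser never moves.

Three questions remain. The first is where the worst-case number of errors lies between $2^{\Omega(n^{1/3})}$ and $2^n$. The second is whether two exact costs allow an error bound polynomial in $n$ and in the bit length of the costs. The third is how many plays per round are needed for a polynomial error bound. Two are too few, and $n+1$ suffice (Remark~\ref{rem:chain}).

\appendix
\section{Proof of the main results}\label{app:proof}

We begin with three properties of the construction. They hold for every level $j\ge0$.

\smallskip\noindent\textbf{(P1)}
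If $z\le|x|$, then $\psi(x,z)=\min\{0,2x\}$. Since $0\le z\le4w_i$ in \eqref{eq:phi}, the function $\phi_{i,t}$ is integer-valued, equals $-8w_i$ on bands before $i$, and equals $0$ on bands after $i$. On band $i$ it equals $\psi(\kappa-\beta_i,z)\in[-8w_i,0]$. In particular, on bands $1,\dots,j$ and on band $J+1$, the scores $Z^\pm(S)$ depend only on $j$ and $|S|$.

\smallskip\noindent\textbf{(P2)}
We have $\psi(x+1,z')\ge\psi(x,z)$ whenever $z'\le z+1$. Adding an element changes $e(S)$, and hence $\Lambda_i(t+e(S))$, by at most one. Therefore adding an element raises $Z^+$ by at least one if both sets are small, and lowers it by at least one if both are large. Also $Z^+=m$ on sets of size $m$, by \eqref{eq:fit} and (P1). It follows that adding an element always lowers $Z^-$ by at least one.

\smallskip\noindent\textbf{(P3)}
The values of $F$ and $Z^\sigma$ lie in $\frac12\Z$, and $|Z^\sigma|\le dm=d^2/2$. Thus the second term of \eqref{eq:g} is a multiple of $2^{-3d^2}$ in $[-2^{-d^2},0)$, and it is strictly increasing in $Z^\sigma$. On two distinct sets, the third term differs by a nonzero amount smaller than $2^{-3d^2}$. Hence $g$ orders sets first by $F$, then by $Z^\sigma$, and breaks each remaining tie fairly through $\xi$. Moreover, $g$ is injective, its values are multiples of $2^{-3d^2-d}$, and $g-F$ varies by less than $\frac12$.

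\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Write $\beta=\beta_j$, $t=t_j$, $p=|S\cap Y|$, $q=|S\setminus Y|$, $p'=m-p$ and $q'=m-q$. The two values of $\psi$ in \eqref{eq:F} are
\begin{equation}\label{eq:pq}
\min\big\{0,\ 2q+\min\{2p-2\beta,\ -\beta-t\}\big\},\qquad
\min\big\{0,\ 2p'+\min\{2q'+1-2\beta,\ w+\tfrac12-\beta\}\big\}.
\end{equation}
The first is the minimum of zero and a nondecreasing submodular function of $S$. The second has the same form as a function of $[d]\setminus S$. The last term of \eqref{eq:F} is concave in $|S|$. Hence $F$ is submodular.

Next consider the four sets in \eqref{eq:square}. By (P2), the score $Z^\sigma$ of one of $S$ and $S\cup\{a,a'\}$ lies at least one below the scores of both $S\cup\{a\}$ and $S\cup\{a'\}$. Indeed, take $S$ if $\sigma=+$ and $|S|<m$, and take $S\cup\{a,a'\}$ otherwise. The value of $4^{-Z^\sigma}$ at that set alone exceeds the sum of its values at $S\cup\{a\}$ and $S\cup\{a'\}$. So $-4^{-Z^\sigma}$ satisfies \eqref{eq:square}. The third term of \eqref{eq:g} is modular, and therefore $h$ is submodular.

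To locate the minimum, view $F$ as a concave function of $(p,q)\in[0,m]^2$. Recall that $w\le w_j$, that $2w_j+1\le t\le3w_j\le\beta$, and that $\beta+t\le b_j\le m$. The sum of the two expressions in \eqref{eq:pq} equals $-2\beta$ at $(0,0)$, $1-2\beta$ at $(m,m)$, and $0$ at $(0,m)$. So $F\ge-2d\beta$ at these three corners. The fourth corner $(m,0)$ corresponds to $Y$, and
\[
F(Y)=-d\big(2\beta+t-w-\tfrac12\big)+b_j\le-2d\beta-dw_j.
\]
Write $(p,q)$ as the convex combination of the four corners with product weights. The corners other than $(m,0)$ have total weight
\[
1-\frac pm\Big(1-\frac qm\Big)\ge\max\Big\{\frac{p'}m,\frac qm\Big\}\ge\frac{|S\triangle Y|}d.
\]
Concavity gives $F(S)-F(Y)\ge w_j|S\triangle Y|$. By (P3), $g(S)-g(Y)\ge\frac12w_j|S\triangle Y|$. Dividing by $2db_j$ and using \eqref{eq:fit} proves the last inequality of the lemma.

Finally, $F(Y)\le F\le b_j$, so $g$ varies by at most $d(2\beta+3w_j)+\frac12\le2db_j$. Thus $|h(S)-h(T)|\le1$. By (P3), $|h(S)-h(T)|\ge2^{-3d^2-d}/d^2\ge2^{-4d^2}$.
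\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We use the unconditioned law \eqref{eq:law}. Since $\Pr[j=0]=(15/16)^{16L}\le e^{-L}$, conditioning on $j\ge1$ changes any probability by at most $e^{-L}$. Define
\[
s\defe\begin{cases}\sgn(F(A)-F(B)),&F(A)\ne F(B),\\ \sgn(Z^\sigma(A)-Z^\sigma(B)),&F(A)=F(B).\end{cases}
\]
By (P3), $\Pr[g(A)>g(B)]=(1+\E[s])/2$. It suffices to prove that $\E[s]$ depends only on $|A|$ and $|B|$ when both sets are balanced.

We first compute $F$ on a balanced set $S$ for $j\ge1$. We have $t_j+e(S)=\Lambda_j(t_j+e(S))\le4w_j$ and $e(S)-w\le0$. By (P1), the first term of \eqref{eq:F} vanishes if $S$ is large. The second term vanishes if $S$ is small, and equals $d\,\psi(\kappa(S)-\beta_j,0)$ if $S$ is large. Hence
\begin{equation}\label{eq:Fbal}
F(S)=\begin{cases}
\kappa(S)+2d(\kappa(S)-\beta_j)&\text{on bands before }j,\\
\kappa(S)+d\,\phi_{j,t_j}(S)&\text{on band }j,\\
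b_j&\text{on bands after }j.
\end{cases}
\end{equation}
The formula also holds for $j=0$.

\emph{Different bands.} Suppose that $A$ is in band $i$ and $B$ is in a later band. If $j\ge i$, then \eqref{eq:Fbal} gives $F(A)<F(B)$. Here we use that $2(\kappa-\beta_j)<-8w_j$ before band $j$, and that $F\le\kappa<b_j$ up to band $j$.

If $j<i$, then $F(A)=F(B)$. By (P1), each summand of $Z^+$ is at least as large at $B$ as at $A$, and $\kappa(A)<\kappa(B)$. So $Z^+(A)<Z^+(B)$. If both sets are small, $Z^-$ reverses this inequality. If one or both are large, the set with more elements has the lower value of $Z^-$, because $Z^-\ge-m$ on small sets. In every case $s$ is a function of $(j,\sigma,|A|,|B|)$.

\emph{The same band.} Suppose that both sets are in band $i$. If $i=J+1$ or $j>i$, then $s$ is again a function of $(j,\sigma,|A|,|B|)$, by \eqref{eq:Fbal} and (P1). It remains to compute $\E[s\mid j\le i]$ for $i\le J$. For $t\in[8w_i]$ put
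\[
r_t\defe\sgn\big(\kappa(A)+d\,\phi_{i,t}(A)-\kappa(B)-d\,\phi_{i,t}(B)\big),\qquad
\bar r\defe\frac1{8w_i}\sum_{t=1}^{8w_i}r_t.
\]
Conditional on $j\le i$, there are three cases.
\begin{enumerate}
\item With probability $1/16$, $j=i$, and $t_i$ is uniform on $G_i$. Then $s=r_{t_i}$. This is clear if $F(A)\ne F(B)$. If $F(A)=F(B)$, then $\kappa(A)-\kappa(B)$ is a multiple of $d$, hence zero. So $|A|=|B|$, and $Z^\sigma(A)=Z^\sigma(B)$ by (P1).
\item With probability $\frac{15}{16}\cdot\frac7{15}=\frac7{16}$, $j<i$ and $\sigma=+$. Then $t_i$ is uniform on the other $7w_i$ phases, and $s=r_{t_i}$ by (P1).
\item With probability $1/2$, $j<i$ and $\sigma=-$. Then $t_i$ is uniform on $[8w_i]$. We have $s=-r_{t_i}$ if both sets are small, and $s=\sgn(|B|-|A|)$ otherwise.
\end{enumerate}
The first two cases together give every phase the weight $1/(16w_i)$, so they contribute $\bar r/2$. If both sets are small, the third case contributes $-\bar r/2$, and the total is zero.

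Otherwise the total is $\frac12(\bar r+\sgn(|B|-|A|))$. If both sets are large, $r_t$ depends only on their sizes. If exactly one is small, say $A$, then $r_t$ depends only on the sizes and on $\Lambda_i(t+e(A))$. Since $\Lambda_i$ has period $8w_i$, the average $\bar r$ does not depend on $e(A)$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stay}]
Fix $S\subseteq[d]$. Since $e([d]\setminus S)=-e(S)$, we may assume $|S|\le m$ when bounding $|e(S)|$. The variable $|S\cap Y|$ is hypergeometric with mean $|S|/2$. The inequality of \citet{hoeffding} for sampling without replacement gives
\[
\Pr[|e(S)|>w]\le2\exp\big(-2(w/2)^2/m\big)\le2e^{-L}.
\]
Consider a reference run of the algorithm in which the answer to a pair $A\ne B$ is $+1$ with probability $\pi(A,B)$ and $-1$ otherwise, using fresh randomness. The answer to $A=B$ is zero. This run is independent of $Y$. Its $3(N+1)$ sets $S_k,A_k,B_k$ are therefore all balanced, except with probability at most $6(N+1)e^{-L}$.

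Given $Y$, couple the real run to the reference run round by round, with the same internal randomness. While the histories agree and the compared sets are balanced, Lemma~\ref{lem:hide} lets the next answers agree except with probability at most $e^{-L}$. The total failure probability is at most $7(N+1)e^{-L}\le0.07$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
With $Y$ and $h_k$ as in Proposition~\ref{prop:stay}, let
\begin{equation}\label{eq:cmp}
f_k(S)\defe\frac M3\Big(h_k(S\cap[d])+2\min\{1,|S\cap Q|\}\Big).
\end{equation}
By Lemma~\ref{lem:valid}, this is an instance whose unique minimiser is $Y$ in every round. If exactly one of two sets meets $Q$, that set costs more. Otherwise their order under $f_k$ is the order of their traces on $[d]$ under $h_k$. Proposition~\ref{prop:stay} thus applies to the sets $S_k\cap[d]$.

When these sets are balanced, Lemma~\ref{lem:valid} and \eqref{eq:far} give
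\begin{equation}\label{eq:gap}
f_k(S_k)-f_k(Y)\ge\frac M3\cdot\frac\theta{64d}\cdot\frac n3\ge\frac{M\theta}{576}.
\end{equation}
Every term of the regret is nonnegative, so its expectation is at least $0.93\,M\theta(N+1)/576$. Some realisation of the sequence attains at least this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Take $Y$ and $h_k$ as before. Independently for each round, draw
\[
c_k\sim U[2,3],\qquad\ln\lambda_k\sim U[-L-4d^2e^L,\ -L].
\]
Shifting a uniform variable on an interval of length $\ell$ by $\delta$ changes its law by at most $|\delta|/\ell$ in total variation. Hence the law of $c_k$ changes by at most $e^{-L}$ under a shift of size at most $e^{-L}$. Likewise, the law of $\lambda_k$ changes by at most $e^{-L}$ under multiplication by a number in $[e^{-4d^2},1]$.

For item~(i), let
\[
f_k(S)\defe\frac Mn\cdot\begin{cases}
|S\cap[d]|,&Q\not\subseteq S,\\
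\lambda_kh_k(S\cap[d])-c_k,&Q\subseteq S.
\end{cases}
\]
Then $f_k(\emptyset)=0$, $|f_k|\le M$, and the unique minimiser is $Y\cup Q$. We omit the factor $M/n$ from now on. To check \eqref{eq:square}, there are three cases. If $a,a'\in[d]$, it follows from Lemma~\ref{lem:valid}. If $a\in[d]$ and $a'\in Q$, it holds because the marginal cost of $a$ is $1$ when $Q\not\subseteq S$ and at most $\lambda_k\le1$ when $Q\subseteq S$. If $a,a'\in Q$, then $f_k(S\cup Q)<0$, while the other three values are equal and nonnegative.

We now simulate the feedback with one comparison of $h_k$. Draw $(c',\lambda')$ as an independent copy of $(c_k,\lambda_k)$. A set that does not contain $Q$ receives its known value. The first evaluated set $A$ that contains $Q$ receives $-c'$. If a second set $B$ also contains $Q$, it receives
\[
-c'-\lambda'\sgn\Delta,\qquad\text{where }\Delta\defe h_k(A\cap[d])-h_k(B\cap[d]).
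\]
To compare this with the real feedback, condition on $Y$, $h_k$, the past and the internal randomness of the algorithm. The set $A$ is then fixed. The real values are $-\tilde c$ and $-\tilde c-\lambda_k\Delta$, where $\tilde c=c_k-\lambda_kh_k(A\cap[d])$. Since $|\lambda_kh_k|\le e^{-L}$, the law of $(\tilde c,\lambda_k)$ is within $e^{-L}$ of that of $(c',\lambda')$. After this replacement, condition also on $c'$, which fixes $B$ and $\Delta$. By Lemma~\ref{lem:valid}, either $\Delta=0$ or $|\Delta|\in[e^{-4d^2},1]$. So the law of $\lambda'\Delta$ is within $e^{-L}$ of that of $\lambda'\sgn\Delta$.

The real and simulated runs therefore differ in total variation by at most $2(N+1)e^{-L}\le0.02$. Proposition~\ref{prop:stay} applies to the simulated run. Hence, in the real run, all sets $S_k\cap[d]$ are balanced with probability at least $0.91$. Item~(i) follows from \eqref{eq:far} by fixing a suitable realisation of the instance.

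For item~(ii), multiply the function $f_k$ of \eqref{eq:cmp} by $\lambda_k$. Every nonzero difference of two values of $f_k/M$ has absolute value in $[2^{-4d^2}/3,1]\subseteq[e^{-4d^2},1]$. So the observed difference can be replaced by $M\lambda'\sgn(f_k(A_k)-f_k(B_k))$, at a cost of $e^{-L}$ in total variation per round. Thus \eqref{eq:gap} holds in all rounds with probability at least $0.92$. The factor $\lambda_k$ cancels in the normalised regret, and $\max f_k-\min f_k\le M$. Since $0.92/576>1/640$, averaging over the instance proves item~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For item~(i), compare the current decision with all subsets in cyclic order, and adopt any set that is strictly cheaper. On an interval with a constant minimiser, that minimiser is adopted within $2^n$ rounds and is then kept. The horizon splits into at most $1+\PN$ such intervals.

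For item~(ii), we first identify a minimiser $Y^\ast$ that is common to all rounds under consideration. Let $\nu=n+2$ and $\varepsilon=1/(8\nu^4)$. Give every indicator vector two extra coordinates, $\chi_Y(0)=0$ and $\chi_Y(n+1)=1$. Say that $Y$ \emph{separates} $a$ and $a'$ if $\chi_Y(a)\ne\chi_Y(a')$. We maintain a family $\cY$ of candidates, initially $2^{[n]}$. While $|\cY|\ge2$, we run a stage consisting of the following steps.

\emph{Step 1: remove rare separations.} Start from $\cY'=\cY$. While some pair is separated by a positive fraction of $\cY'$ smaller than $1/(2\nu)$, remove from $\cY'$ the sets that separate it. Call two coordinates equivalent if no member of $\cY'$ separates them. Each removal merges classes, so there are fewer than $\nu$ removals, and $|\cY'|\ge|\cY|/2$ at the end. A removal requires $|\cY'|>2\nu$, so also $|\cY'|\ge2$.

\emph{Step 2: choose a centre.} Let $\rho(Y)=\sum_a\zeta_a\chi_Y(a)$ with independent $\zeta_a\sim U[1,2]$, so that $1\le\rho\le2\nu$. Write $\avg$ for the average over $\cY'$. For inequivalent $a,a'$, put $D(Y)=\chi_Y(a)-\chi_Y(a')$. In the linear form $\avg[\rho D]$, the coefficients of $\zeta_a$ and $\zeta_{a'}$ differ by $\avg[D^2]\ge1/(2\nu)$. One of them has absolute value at least $1/(4\nu)$, and therefore
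\[
\Pr\big[|\avg[\rho D]|<1/(4\nu^3)\big]\le2/\nu^2.
\]
There are fewer than $\nu^2/2$ pairs, so we can fix $\zeta$ for which none of these events occurs. Then $\bar x\defe\avg[\rho\,\chi_Y]/\avg[\rho]$ is constant on classes, and its values on different classes differ by at least $\varepsilon$.

List the classes as $C_0,\dots,C_{r+1}$ in decreasing order of $\bar x$. Then $n+1\in C_0$, $0\in C_{r+1}$ and $1\le r\le n$. The sets $E_\ell=[n]\cap(C_0\cup\dots\cup C_\ell)$, $0\le\ell\le r$, form a strictly increasing chain. For $x=\bar x$, and for $x=\chi_Y$ with $Y\in\cY'$, we have
\[
x=\sum_{\ell=0}^r\alpha_\ell(x)\chi_{E_\ell},\qquad\sum_{\ell=0}^r\alpha_\ell(x)=1,
\]
where $\alpha_\ell(x)$ is the value of $x$ on $C_\ell$ minus its value on $C_{\ell+1}$. Moreover, $\alpha_\ell(\bar x)\ge\varepsilon$ and $\|\alpha(\bar x)-\alpha(\chi_Y)\|_1\le\nu$.

Let $v_k\in\R^{r+1}$ be the vector $(f_k(E_\ell))_\ell$ with its mean subtracted from each entry. The convex function $f_k^L$ is affine on the simplex of the chain, so it dominates that affine function on the affine hull of the simplex. If $Y^\ast\in\cY'$, this gives $f_k(Y^\ast)\ge\sum_\ell\alpha_\ell(\chi_{Y^\ast})f_k(E_\ell)$. Hence
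\begin{equation}\label{eq:margin}
\langle v_k,\alpha(\bar x)-\alpha(\chi_{Y^\ast})\rangle
\ge\sum_\ell\alpha_\ell(\bar x)\big(f_k(E_\ell)-f_k(Y^\ast)\big)
\ge\varepsilon\sum_\ell\big(f_k(E_\ell)-f_k(Y^\ast)\big)
\ge\varepsilon\|v_k\|.
\end{equation}
The sums are positive because $r\ge1$ and the minimiser is unique. So $v_k\ne0$ in this case.

\emph{Step 3: estimate and eliminate.} In each round, draw a standard Gaussian vector $u$ in the hyperplane $\sum_\ell u_\ell=0$. Compare $\bar x+\eta\sum_\ell u_\ell\chi_{E_\ell}$ with $\bar x$, where $\eta>0$ is small enough to stay in the simplex. The answer is $\sgn\langle v_k,u\rangle$. As in the normalised gradient estimate of \citet{saha}, rotational invariance gives
\[
\E\big[\sqrt{\pi/2}\,\sgn(\langle v_k,u\rangle)\,u\big]=v_k/\|v_k\|,
\]
read as zero if $v_k=0$. Let $\hat v$ be the average of these estimates over the stage. They are independent, and their coordinates are sub-Gaussian with an absolute constant. So a stage of $O(\nu^{10}\log(n(N+2)))$ rounds ensures
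\[
\|\hat v-\E\hat v\|_\infty\le\varepsilon/(2\nu),
\]
except with probability $1/(160\nu^7(N+1))$. Delete from $\cY$ every $Y\in\cY'$ whose score $\langle\hat v,\alpha(\bar x)-\alpha(\chi_Y)\rangle$ is below $\varepsilon/2$.

Suppose the estimate is accurate. Then $Y^\ast$ survives, either because $Y^\ast\notin\cY'$ or by \eqref{eq:margin}. The scores are at least $-2\nu$, and their $\rho$-weighted mean over $\cY'$ is zero. The deleted sets therefore carry at least a fraction $\varepsilon/(5\nu)$ of the weight. Since $1\le\rho\le2\nu$ and $|\cY'|\ge|\cY|/2$, they form at least a fraction $\varepsilon/(20\nu^2)=1/(160\nu^6)$ of $\cY$. Thus, with probability at least $1-1/(N+1)$, only $Y^\ast$ remains after at most $160\nu^7$ stages. These take $T_0=O(n^{17}\log(n(N+2)))$ rounds.

For a moving minimiser, restart this procedure in epochs of $T_0$ rounds. Throughout an epoch, decide the set identified in the previous epoch, or an arbitrary set if there is none. Call an epoch spoiled if it is the first, or if the minimiser is not constant over it and its predecessor. At most $1+2\PN$ epochs are spoiled. In any other epoch, each decision is wrong with probability at most $1/(N+1)$. Hence $\E[\Err_N]\le T_0(1+2\PN)+1$.
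\end{proof}

\section{Additional remarks}\label{app:rem}

These remarks delimit the scope of the lower bounds.

\begin{remark}[One bit can be enough]
Theorem~\ref{thm:regret} is not caused by the number of bits observed. Suppose the algorithm sees $\sgn(f_k(A_k)-f_k(B_k)+\omega_k)$ with independent $\omega_k\sim U[-2M,2M]$. Multiplied by $2M$, this bit is an unbiased estimate of the difference, with absolute value at most $2M$. The general $O((1+\sqrt{\PN})N^{3/4})$ analysis of \citet{farzin} uses only these two properties of the difference, so it still applies. Noise of a known scale thus makes comparisons far more informative than exact ones.
\end{remark}

\begin{remark}[Range of scales]\label{rem:scale}
In the instances of Theorem~\ref{thm:regret}, the best cost is below all others by at least $M\theta/(192n)$ in every round. In Theorem~\ref{thm:track}, by contrast, $\ln\lambda_k$ ranges over an interval of length $O(n^2(N+1))$. That theorem excludes error bounds that are polynomial in $n$ and $\log N$ and independent of the magnitudes of the costs. It does not exclude bounds that are also polynomial in their bit length.
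\end{remark}

\begin{remark}[More plays]\label{rem:chain}
The two points compared in the proof of Theorem~\ref{thm:upper}(ii) lie in the simplex of a single chain. Their Lov\'asz values can be computed from the costs of the at most $n+1$ sets of that chain. The same error bound therefore holds with $n+1$ exact subset evaluations per round.
\end{remark}

\end{document}
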